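# MINIMAX RATES FOR BLIND COMPRESSED SENSING UNDER POISSON NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of $T$ non-negative signals of length $n$ and intensity at most $I$ from $m\le n/2$ Poisson-corrupted Bernoulli measurements per signal. The signals are $s$-sparse in an unknown non-negative dictionary with $k\le\min(n,T)$ atoms. Das and Rajwade bounded the squared error by $O(I/\sqrt{m_2})$, conditionally on a test that uses $m_2$ held-out measurements per signal. We prove an unconditional bound and a matching lower bound. When $m$ exceeds a constant multiple of $s\log(ek/s)+\log(T/k)$, they determine the minimax risk up to absolute constants at every intensity. No assumption is made on incoherence, conditioning or the distribution of the codes. At high intensity the risk is of the order of the smaller of $I^2$ and
$$\frac Im\Big(s\log\frac{ek}{s}+\frac{nk}{T}\Big)+I^2\,\frac{k\log(en/m)}{mT}.$$
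The last term is an error floor that persists without noise. The rate is attained by a global minimizer of a constrained least squares problem, which we do not claim can be computed efficiently.

***Index Terms***— Blind Compressed Sensing, Poisson Noise, Minimax Risk, Performance Bounds.

## I. INTRODUCTION

Compressed sensing recovers a signal from few linear measurements when the signal is sparse in a known dictionary [1]. In blind compressed sensing (BCS), the dictionary has to be inferred from the measurements of a group of signals [2]. Das and Rajwade [3] introduced a version for photon-limited imaging, with Bernoulli sensing matrices and Poisson counts. Their algorithm minimizes an Anscombe-transformed residual and holds out $m_2$ measurements of each validation signal. If the held-out residual falls in a prescribed window, their main theorem bounds the squared error of the validation signals by $O(I/\sqrt{m_2})$. The theorem does not say when the window can be reached. It also treats the transformed noise as Gaussian and the validation average as an expectation.

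With a known dictionary, upper and minimax bounds for Poisson compressed sensing are available in [4], [5], [6]. With two unknown factors, the closest results concern entrywise observations. The bounds of [7], [8] for sparse factor models include Poisson noise and match up to logarithms in certain regimes. Klopp et al. [9] treat sub-Gaussian noise. Their rates are sharp for fully observed matrices with finite-alphabet factors, and have a logarithmic gap for real-valued factors. For column-wise Gaussian measurements of a rank-$k$ matrix, Lee et al. [10] obtain a squared error that scales as $\sqrt{k(n+T)/(mT)}$ up to logarithms. The guarantee of [11] needs incoherence and depends on the condition number. These last two methods run in polynomial time, but they do not exploit sparse codes or cover Poisson noise.

In this paper we determine the minimax risk in the model of [3] up to absolute constants, for $k\le\min(n,T)$ and $C_0\,(s\log(ek/s)+\log(T/k))\le m\le n/2$. The upper bound covers all signals and uses no Gaussian approximation. The main difficulty is that a data-dependent dictionary can be badly measured on some of the signals. Counting parameters allows about $nk/m$ such signals. We show that their total cost is only of order $I^2k\log(en/m)/m$, and that this cost is unavoidable. We know of no earlier sharp rate for this model.

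The upper bound draws on the small-ball method [12], on Maurey's sampling argument [13] and its use for quadratic forms [14], and on Warren's count of sign patterns [15], [16]. The lower bound for the error floor uses geometrically weighted sparse vectors, an idea of Do Ba et al. [17]. Its entropy calculation is a simple instance of the projection entropy of Feng and Hu [18]. Related lower bounds for a single vector appear in [19], [20].

## II. THEORY

Throughout, $1\le s\le k\le\min(n,T)$, $2\le m\le n/2$ and $I>0$. Let $\mathcal X$ be the set of matrices $X=[x_1,\dots,x_T]=A\Theta$ such that $A\in\mathbb R_+^{n\times k}$, the columns of $\Theta\in\mathbb R_+^{k\times T}$ are $s$-sparse, and $\|x_i\|_1\le I$ for all $i$. The matrices $\Phi_i\in\{0,1\}^{m\times n}$ have independent Bernoulli(0.5) entries, and their rows are denoted $\phi_{ij}$. We observe these matrices and conditionally independent counts $y_i\sim\mathrm{Poiss}(\Phi_ix_i)$. The error of an estimate and the minimax risk are
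$$\mathrm{Err}(\tilde X)=\frac1T\|\tilde X-X\|_F^2,\qquad R^*=\inf_{\tilde X}\sup_{X\in\mathcal X}\mathbb E\,\mathrm{Err}(\tilde X).$$
The infimum is over all estimators. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line. We write $\asymp$ for equality up to such constants.

Let $S_N=\{q\in\mathbb R_+^N:\|q\|_1\le1\}$. Normalizing the atoms shows that $\mathcal X=I\mathcal P$, where $\mathcal P$ consists of the products $A\Theta$ with the columns of $A$ in $S_n$ and the columns of $\Theta$ in $S_k$ and $s$-sparse. In particular $\mathcal X$ is compact, and $\mathrm{Err}\le 2I^2$ on it.

### II-A. Objective Function and Estimator

We centre the sensing vectors by taking differences. For $j\le M\triangleq\lfloor m/2\rfloor$, put
$$\psi_{ij}=\phi_{i,2j-1}-\phi_{i,2j},\qquad z_{ij}=y_{i,2j-1}-y_{i,2j}.$$
The objective function is
$$\widehat E(\tilde X)=\frac1{MT}\sum_{i=1}^T\sum_{j=1}^M\Big[(z_{ij}-\langle\psi_{ij},\tilde x_i\rangle)^2-y_{i,2j-1}-y_{i,2j}\Big].\tag{1}$$
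Our estimator $\hat X$ is any measurable minimizer of $\widehat E$ over $\mathcal X$. It needs $k,s,I$, but no regularization parameter or validation set.

### II-B. Termination Condition for an Algorithm

Since (1) is minimized over a non-convex set, we also give a guarantee for points that are not minimizers. For $\varepsilon>0$, consider
$$\text{Condition }\mathcal C:\qquad \tilde X\in\mathcal X,\quad \widehat E(\tilde X)\le\varepsilon I.\tag{2}$$
Let $y,y'$ be independent Poisson variables with means $\lambda,\lambda'\le I$. The variables $(y-\lambda)^2-y$, $(y'-\lambda')^2-y'$ and $2(y-\lambda)(y'-\lambda')$ are centred and uncorrelated. Their variances are $2\lambda^2$, $2\lambda'^2$ and $4\lambda\lambda'$. Hence
$$\mathbb E\,\widehat E(X)=0,\qquad \mathbb E\,\widehat E(X)^2\le 24I^2/(mT).\tag{3}$$
A true matrix $X\in\mathcal X$ therefore satisfies (2) with probability at least $1-24/(\varepsilon^2mT)$.

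### II-C. Performance Bounds

Let $h_N(d)=d\log(eN/d)$, which is increasing and concave on $[0,N]$. Define
$$\rho(N,s,\nu)=\max_{d\in\{1,\dots,s\}}\min\{\nu h_N(d),\,1/d\}.$$
The rate has three parts:
$$\rho_1=\rho\Big(k,s,\frac1{mI}\Big),\qquad \rho_2=\rho\Big(n,n,\frac k{mTI}\Big),\qquad \rho_3=\frac{k\log(en/m)}{mT}.$$
Put $r=\min\{1,\rho_1+\rho_2+\rho_3\}$.

**Theorem 1.** *(a) If $m\ge C_0s\log(ek/s)$, then for every $X\in\mathcal X$,*
$$\mathbb E\,\mathrm{Err}(\hat X)\le CI^2(r+e^{-cm}).$$
*(b) For every $m$ with $2\le m\le n/2$, we have $R^*\ge cI^2(r+2^{-m})$.*

*(c) If $m\ge C_0\,(s\log(ek/s)+\log(T/k))$, then $R^*\asymp I^2r$, and $\hat X$ attains this order.*

The proof, given in the supplemental material, rests on three lemmas. In the first two, $X$ may be any non-negative matrix with $\|x_i\|_1\le I$. Write $P=X/I$, with columns $p_i$, and set
$$|v|_i^2=\frac1M\sum_{j=1}^M\langle\psi_{ij},v\rangle^2,\qquad \xi_{ij}=z_{ij}-\langle\psi_{ij},x_i\rangle.$$
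Let $G$ be the matrix with columns $(MI)^{-1}\sum_j\xi_{ij}\psi_{ij}$.

**Lemma 1.** *If $m\ge C_0s\log(ek/s)$, there is a random variable $Z_1\ge0$ with $\mathbb EZ_1\le CT(\rho_3+e^{-cm})$ such that, for all $Q\in\mathcal P$ simultaneously,*
$$\|Q-P\|_F^2\le C_1\sum_{i=1}^T|q_i-p_i|_i^2+Z_1.$$

**Lemma 2.** *Suppose $\rho_1,\rho_2<1$, and let $\beta\ge1$. Then*
$$Z_2=\sup_{Q\in\mathcal P\cup\{P\}}\big[\beta\langle G,Q-P\rangle-\|Q-P\|_F^2\big]$$
*satisfies $\mathbb EZ_2\le C\beta^2T(\rho_1+\rho_2+e^{-cm})$.*

**Lemma 3.** *Let $v_1,v_2,\dots$ be i.i.d. in $\{0,1\}^n$, and let $w=\sum_{j\ge1}2^{-j}v_j$. For any integer matrix $B$ with $m'$ rows, the mutual information between $v_1$ and $Bw$ is at most $m'\log2$.*

The first corollary makes the rate explicit.

**Corollary 1.** *Under the assumption of Theorem 1(c), for every $X\in\mathcal X$,*
$$\mathbb E\,\mathrm{Err}(\hat X)\le C\min\Big\{I^2,\ \frac{Is\log(ek/s)}m+\frac{Ink}{mT}+\frac{I^2k\log(en/m)}{mT}\Big\}.\tag{4}$$
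*If also $mI\ge s^2\log(ek/s)$ and $mTI\ge kn^2$, the right side is the order of $R^*$.*

The second applies to any algorithm that stops when (2) holds.

**Corollary 2.** *Let $m\ge C_0s\log(ek/s)$, $X\in\mathcal X$ and $0<\delta<1$. With probability at least $1-\delta$, every $\tilde X$ satisfying Condition $\mathcal C$ has*
$$\mathrm{Err}(\tilde X)\le C\varepsilon I+\frac C\delta\Big(I^2(r+e^{-cm})+\frac I{\sqrt{mT}}\Big).$$

The third allows model error and fewer measurements.

**Corollary 3.** *Let $t_0$ be the largest $t\in\{0,\dots,s\}$ with $C_0h_k(t)\le m$. Put $\rho_0=0$ if $t_0=s$, and $\rho_0=1/(t_0+1)$ otherwise. For every non-negative $X$ with $\|x_i\|_1\le I$ for all $i$,*
$$\mathbb E\,\mathrm{Err}(\hat X)\le C\min_{X^\circ\in\mathcal X}\mathrm{Err}(X^\circ)+CI^2(r+\rho_0+e^{-cm}).$$
*If $t_0<s$, and either $I\le t_0+1$ or $s=k\ge2m$, then $R^*\asymp I^2(r+\rho_0)$.*

**Remarks about the bounds:**

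(i) The term $\rho_1$ is present even when the dictionary is known. The term $\rho_2$ is the cost of estimating the atoms in noise. The term $\rho_3$ comes from rarely used atoms, and its lower bound holds even if every $\Phi_ix_i$ is observed exactly.

(ii) Once $T\ge k\,(n+I\log(en/m))/(s\log(ek/s))$, the bound (4) is $O(Is\log(ek/s)/m)$. It decays as $1/m$, whereas the conditional bound of [3] decays as $1/\sqrt{m_2}$ with $m_2<m$. By Theorem 1(b), no estimator has a uniform bound of order $I/\sqrt m$ unless $I^2r=O(I/\sqrt m)$.

(iii) Corollary 2 uses the residual on the training data. In [3], no bound was obtained for termination on the training residual. Our residual differs from theirs, and we make no claim about the convergence of their multiplicative updates.

## III. CONCLUSION

We have found the minimax risk of Poisson BCS with Bernoulli matrices, up to absolute constants and at every intensity, under the assumptions of Theorem 1(c). Two questions are left open. One is whether a polynomial-time estimator attains this risk. The other is the exact rate for $m<C_0s\log(ek/s)$ outside the cases of Corollary 3.

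## SUPPLEMENTAL MATERIAL

### A. Preliminaries

We use $M\ge m/3$ and $\binom Nd\le e^{h_N(d)}$ freely. The standard basis vectors are $e_j$.

**Sign patterns** [15], [16]. If $L\ge\mu$, then $L$ real polynomials of degree at most $q$ in $\mu$ variables realize at most $(8eqL/\mu)^\mu$ sign vectors in $\{-1,0,1\}^L$.

**Maurey sampling.** For $q\in S_N$, let $\tilde q$ be the average of $d$ independent vectors, each equal to $e_j$ with probability $q_j$ and to $0$ otherwise. Then $\tilde q\in S_N$ is $d$-sparse and has mean $q$. In any Euclidean seminorm in which every $e_j$ has length at most 1, the mean square of $\tilde q-q$ is at most $1/d$. This applies to $\|\cdot\|$ and $|\cdot|_i$. It also applies to $\|A\,\cdot\|$ and $|A\,\cdot|_i$ when the columns of $A$ lie in $S_n$.

**The sensing vectors.** Each entry of $\psi=\psi_{ij}$ is the average of two independent signs, so $\mathbb Ee^{\langle\psi,v\rangle}\le e^{\|v\|^2/4}$. Averaging over a Gaussian multiple of $v$ gives $\mathbb Ee^{\langle\psi,v\rangle^2/2}\le\sqrt2$ for unit $v$. Also $\mathbb E\langle\psi,v\rangle^2=\|v\|^2/2$ and $\mathbb E\langle\psi,v\rangle^4\le3\|v\|^4/4$. The Paley–Zygmund inequality yields
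$$\mathbb P\big(\langle\psi,v\rangle^2\ge\|v\|^2/4\big)\ge1/12.\tag{5}$$

**An inversion.** If $1\le t\le N$ and $h_N(t)\ge a>0$, then
$$\log(eN/t)\le2\log(eN/a).\tag{6}$$
Indeed, $\Lambda=\log(eN/t)$ satisfies $e^{\Lambda/2}\le e^\Lambda/\Lambda\le eN/a$.

The next two lemmas are versions of standard Vapnik–Chervonenkis arguments (see [21, Ch. 8]). Put $\kappa=1/200$.

**Lemma 4.** *There is an absolute constant $\gamma\in(0,1/200)$ with the following property. Suppose $\gamma M\ge1$, the set $S\subset\{1,\dots,T\}$ has $N$ elements, and $1\le\mu\le2\gamma NM$. Let $v_i:\mathbb R^\mu\to\mathbb R^n$, $i\in S$, be fixed polynomial maps of degree at most 2. Then*
$$\mathbb P\big(\exists w\ \forall i\in S:\ |v_i(w)|_i^2<\kappa\|v_i(w)\|^2\big)\le e^{-5\gamma NM}.$$

*Proof.* Put $L=NM$. Let $K(w)$ count the pairs $(i,j)$, $i\in S$, for which the quartic polynomial $\langle\psi_{ij},v_i(w)\rangle^2-\|v_i(w)\|^2/4$ is non-negative. A witness $w$ of the event has $K(w)\le4\kappa L\le L/48$.

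Let $K'(w)$ be the count for an independent copy of the $\psi_{ij}$. For fixed $w$, (5) and Hoeffding's inequality give $K'(w)\ge L/24$ with probability at least $1/2$, since $L\ge200$. The probability in the lemma is thus at most $2\,\mathbb P(\exists w:K'(w)-K(w)\ge L/48)$.

Condition on both samples, and swap each $\psi_{ij}$ with its copy independently with probability $1/2$. The $2L$ polynomials have at most $(64eL/\mu)^\mu$ sign vectors. For each one, Hoeffding's inequality bounds the probability of a difference of at least $L/48$ by $e^{-L/4608}$. The total is at most
$$2\exp\big(2\gamma L\log(32e/\gamma)-L/4608\big).$$
Since $2\le e^{\gamma L}$, this is at most $e^{-5\gamma L}$ for small enough $\gamma$. ∎

**Lemma 5.** *Let $\Gamma$ be a random matrix with $\mathbb Ee^{\langle\Gamma,V\rangle}\le e^{\sigma^2\|V\|_F^2}$ for all $V$. Let $\mathcal V$ be the union of the images of $K$ polynomial maps of degree at most 2 in $\mu\ge1$ variables. Then*
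$$\mathbb E\sup_{V\in\mathcal V\cup\{0\}}\big[\beta\langle\Gamma,V\rangle-\|V\|_F^2\big]\le C\beta^2\sigma^2(\mu+\log K).$$

*Proof.* Fix one map $F$ and $0<\delta\le2$. Take $K_\delta$ unit vectors of the form $F(w)/\|F(w)\|_F$ at mutual distances at least $\delta$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some family of $L=\mu+\lceil(2\pi/\delta)\log K_\delta\rceil$ hyperplanes separates all pairs.

The side on which $F(w)$ lies is the sign of a polynomial of degree at most 2 in $w$. Hence $K_\delta\le(16eL/\mu)^\mu$. With $x=\mu^{-1}\log K_\delta$, this gives $e^x\le C(1+x)/\delta$, so $x\le2\log(C/\delta)$.

The set $\mathcal U$ of normalized non-zero elements of $\mathcal V$ therefore has $\delta$-covering number at most $K(C/\delta)^{2\mu}$. Dudley's entropy bound in its tail form [21, Thm. 8.1.6] gives $\mathbb E\sup_{U\in\mathcal U}\langle\Gamma,U\rangle^2\le C\sigma^2(\mu+\log K)$. Finally, $\beta ta-t^2\le\beta^2a^2/4$ for all real $t,a$. ∎

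### B. Proof of Lemma 1

Take $C_0\ge3/\gamma$. Then $h_k(s)\le\gamma M$, so each of $1$, $s$ and $\log k$ is at most $\gamma M$.

**Step 1: a sparse dictionary is badly measured on few signals.** Call $i$ *bad* for $B\in\mathbb R^{n\times k}$ if some $s$-sparse $\theta$ has $|B\theta-p_i|_i^2<\kappa\|B\theta-p_i\|^2$. Let $\|B\|_0$ be the number of non-zero entries of $B$. We claim that, for all $B$ simultaneously,
$$\#\{i\text{ bad for }B\}\le\frac{h_{nk}(\|B\|_0)}{\gamma M}+U_1,\qquad \mathbb EU_1\le CTe^{-\gamma M}.\tag{7}$$

For $1\le N\le T$, let $D_N$ be the largest integer $D\le nk$ with $h_{nk}(D)\le\gamma NM$. Let $\mathcal E_N$ be the event that some $B$ with $\|B\|_0\le D_N$ has at least $N$ bad indices.

Fix $N$ indices, a support of size $D_N$ for $B$, and a support of size $s$ for each of the $N$ codes. The vectors $B\theta_i-p_i$ are then polynomials of degree at most 2 in $D_N+Ns\le2\gamma NM$ variables, so Lemma 4 applies. If $N\ge Te^{-\gamma M}$, there are at most $(eT/N)^N\le e^{2\gamma NM}$ choices of indices. There are at most $e^{\gamma NM}$ dictionary supports and at most $e^{\gamma NM}$ choices of code supports. Thus $\mathbb P(\mathcal E_N)\le e^{-\gamma NM}$ for such $N$.

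Let $U_1$ be the largest $N$ for which $\mathcal E_N$ occurs, or 0 if there is none. Then
$$\mathbb EU_1\le Te^{-\gamma M}+\sum_{N\ge1}Ne^{-\gamma NM}\le CTe^{-\gamma M}.$$
If $B$ has $N>U_1$ bad indices, then $\|B\|_0>D_N$, so $h_{nk}(\|B\|_0)>\gamma NM$. This proves (7).

**Step 2: a bound for each signal separately.** Let $d_0$ be the largest integer in $[0,n]$ with $h_n(d_0)\le\gamma M$. Then $d_0<n$, so $\tau=1/(d_0+1)$ lies in $[1/n,1]$. By (6),
$$\log(en\tau)\le C\log(en/m).\tag{8}$$
Call $i$ *regular* if
$$\kappa\|q-p_i\|^2\le|q-p_i|_i^2+2\tau\quad\text{for all }q\in S_n.\tag{9}$$

If $d_0=0$, every index is regular. Otherwise, apply Lemma 4 with $N=1$ to each support of size $d_0$. With probability at least $1-e^{-4\gamma M}$, all $d_0$-sparse vectors satisfy (9) without the term $2\tau$. Apply this to a Maurey sample of $q$ and average. This gives (9), since $1/d_0\le2\tau$. The number $U_0$ of irregular indices therefore has $\mathbb EU_0\le Te^{-4\gamma M}$.

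**Step 3: indicator vectors.** For $J\subset\{1,\dots,n\}$, let
$$b_i(J)=\big(|\mathbf 1_J|_i^2/|J|-2\big)_+,\qquad b_i(\emptyset)=0.$$
We have $\mathbb Ee^{Mb_i(J)/2}\le1+2^{M/2}e^{-M}\le1+e^{-M/2}$. Define
$$U_2=\max_J\Big[M\sum_ib_i(J)-4h_n(|J|)\Big]\ge0.$$
By independence over $i$,
$$\mathbb Ee^{U_2/2}\le1+\exp(Te^{-M/2})\sum_{d=1}^ne^{-h_n(d)}\le2\exp(Te^{-M/2}).$$
Jensen's inequality gives $\mathbb EU_2\le2+2Te^{-M/2}$.

**Step 4: thresholding the dictionary.** Fix $Q=A\Theta\in\mathcal P$ and put $v_i=A\theta_i-p_i$. For $u\ge0$, let $A_u=(A-u)_+$ entrywise and $J_l(u)=\{j:A_{jl}>u\}$. Then
$$\int_0^\infty|J_l(u)|\,du\le1.\tag{10}$$
Column $l$ of $A-A_u$ is $f_l=\int_0^u\mathbf 1_{J_l(t)}\,dt$. Its entries are at most $u$ and sum to at most 1, so $\|f_l\|^2\le u$.

Put $B_i=\sum_l\int_0^\tau b_i(J_l(t))\,dt$. For $u\le\tau$, the triangle inequality, Cauchy–Schwarz and (10) give
$$|f_l|_i^2\le\int_0^u\frac{|\mathbf 1_{J_l(t)}|_i^2}{|J_l(t)|}\,dt\le2u+B_i,$$
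where $0/0=0$. Since $\theta_i\in S_k$, convexity gives the same two bounds for $(A-A_u)\theta_i$.

If $u\le\tau$ and $i$ is not bad for $A_u$, it follows that
$$\|v_i\|^2\le\frac2\kappa|A_u\theta_i-p_i|_i^2+2u\le\frac{10}\kappa\big(|v_i|_i^2+u+B_i\big).\tag{11}$$
Let $u_i$ be the infimum of such $u$, with $u_i=\tau$ if there is none. For every regular $i$, the outer inequality in (11) holds with $u=u_i$. This follows by taking a limit in the first case and from (9) in the second. For irregular $i$, we use $\|v_i\|^2\le2$.

It remains to sum $u_i$ and $B_i$. Since $1/\tau\le n$, concavity, monotonicity and (10) give
$$\int_0^\tau h_n(|J_l(u)|)\,du\le\tau h_n(1/\tau)=\log(en\tau),$$
$$\int_0^\tau h_{nk}(\|A_u\|_0)\,du\le\tau h_{nk}(k/\tau)=k\log(en\tau).$$
An index with $u_i>u$ is bad for $A_u$. Hence (7) and Step 3 yield
$$\sum_iu_i=\int_0^\tau\#\{i:u_i>u\}\,du\le\frac{k\log(en\tau)}{\gamma M}+U_1,\qquad \sum_iB_i\le\frac{4k\log(en\tau)+kU_2}M.$$
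By (8), the lemma holds with $C_1=10/\kappa$ and
$$Z_1=C\,(T\rho_3+U_0+U_1+kU_2/M).$$
This variable does not depend on $Q$. Its mean is as claimed, because $k/m\le T\rho_3$ and $k\le e^{\gamma M}$. ∎

### C. Proof of Lemma 2

Write $Z_2=F(G)$, and note that $F$ is convex. Put $\nu=1/(MI)\le3/(mI)$. Since $\rho_1,\rho_2<1$, taking $d=1$ in their definitions shows that
$$\nu\log(ek)\le3\rho_1,\qquad \nu k\log(en)\le3T\rho_2.\tag{12}$$

**Step 1: decoupling the noise from the sensing matrices.** Realize $y_{ij}=\Pi_{ij}(\langle\phi_{ij},x_i\rangle)$, where the $\Pi_{ij}$ are independent unit-rate Poisson processes, independent of the $\Phi_i$. Let $\eta_{ij}$ be the sum of $\sup_{t\le I}|\Pi(t)-t|$ over the two processes $\Pi_{i,2j-1}$ and $\Pi_{i,2j}$. Then $|\xi_{ij}|\le\eta_{ij}$, and the $\eta_{ij}$ are i.i.d. and independent of the $\Phi_i$.

Given the $\Phi_i$, the $\xi_{ij}$ are independent and centred. By symmetrization, replacing $\xi_{ij}$ with $2\epsilon_{ij}\xi_{ij}$ for independent signs $\epsilon_{ij}$ does not decrease $\mathbb EF$. After averaging over the signs, $F$ is even and convex in each $\xi_{ij}$. We may therefore also replace $\xi_{ij}$ with $\eta_{ij}$. The signs can then be absorbed into the symmetric vectors $\psi_{ij}$.

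Thus $\mathbb EF(G)\le\mathbb EF(G')$, where $G'$ has columns $2\nu\sum_j\eta_{ij}\psi_{ij}$. With $W_i=\nu\sum_j\eta_{ij}^2$,
$$\mathbb E\big[e^{\langle G',V\rangle}\mid\eta\big]\le\exp\Big(\nu\sum_iW_i\|v_i\|^2\Big)\tag{13}$$
for every matrix $V$ with columns $v_i$.

**Step 2: large values of $W_i$.** Doob's maximal inequalities give, for $\eta=\eta_{ij}$,
$$\mathbb E\eta^2\le16I,\qquad \mathbb E\eta^4\le C(I+I^2),\qquad \mathbb P(\eta>t)\le4e^{-c\min(t^2/I,\,t)}.$$
In particular $\mathbb E[\eta^4;\eta>I]\le CI$. For $I\le1$ this follows from the fourth moment, and for $I>1$ from the tail bound.

Split $W_i=W'+W''$ according to whether $\eta_{ij}\le I$ or $\eta_{ij}>I$. The variable $W'$ is an average of $M$ independent non-negative terms with tails at most $4e^{-ct}$. By Chernoff's bound, there is an absolute $K_0\ge32$ with $\mathbb P(W'>t)\le e^{-cMt}$ for $t\ge K_0$.

The variable $W''$ has mean at most 16 and variance at most $C\nu$. On $\{W''>32\}$ we have $W''\le(W''-\mathbb EW'')^2$. Since $W_i\le2\max(W',W'')$, we obtain
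$$\mathbb E[W_i;\,W_i>2K_0]\le C(\nu+e^{-cm}).\tag{14}$$
Write $G'=G^{\rm h}+G^{\rm l}$, where $G^{\rm h}$ keeps the columns with $W_i>2K_0$. Then
$$F(G')\le F(G^{\rm l})+\beta\sup_{Q\in\mathcal P\cup\{P\}}\langle G^{\rm h},Q-P\rangle.$$

**Step 3: the part $G^{\rm h}$.** The function $\langle G^{\rm h},A\Theta\rangle$ is linear in each factor. Its maximum is attained when all columns of both factors are vertices of $S_n$ or $S_k$. There are at most $(n+1)^k(k+1)^T$ such choices.

Apply (13) to the retained columns of $(Q-P)/\nu$, using $\|q_i-p_i\|^2\le2$. The usual bound for a maximum through exponential moments gives
$$\mathbb E\Big[\sup_Q\langle G^{\rm h},Q-P\rangle\Bigm|\eta\Big]\le\nu\log\big(1+(n+1)^k(k+1)^T\big)+2\sum_iW_i\mathbf 1_{\{W_i>2K_0\}}.$$
By (12) and (14), the mean of the right side is at most $CT(\rho_1+\rho_2+e^{-cm})$.

**Step 4: the part $G^{\rm l}$.** Let $t\le s$ be the largest positive integer with $h_k(t)/(mI)\le1/t$. Let $d\le n$ be the largest positive integer with $kh_n(d)/(mTI)\le1/d$. Both exist because $\rho_1,\rho_2<1$. By maximality,
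$$\nu h_k(t)\le3\rho_1,\qquad \nu kh_n(d)\le3T\rho_2,\qquad \frac{\mathbf 1_{\{t<s\}}}t\le2\rho_1,\qquad \frac{\mathbf 1_{\{d<n\}}}d\le2\rho_2.$$

Given $Q=A\Theta$, replace each atom by a Maurey sample of size $d$ if $d<n$. Independently, replace each code by a Maurey sample of size $t$ if $t<s$. The resulting $\tilde Q=\tilde A\tilde\Theta$ has mean $Q$.

Write $\tilde q_i-q_i=(\tilde A-A)\tilde\theta_i+A(\tilde\theta_i-\theta_i)$. The two terms are uncorrelated. The Maurey bound, with convexity for the first term, gives $\tilde{\mathbb E}\|\tilde Q-Q\|_F^2\le2T(\rho_1+\rho_2)$, where $\tilde{\mathbb E}$ averages over the sampling. Therefore
$$\beta\langle G^{\rm l},Q-P\rangle-\|Q-P\|_F^2\le\tilde{\mathbb E}\big[\beta\langle G^{\rm l},\tilde Q-P\rangle-\|\tilde Q-P\|_F^2\big]+2T(\rho_1+\rho_2).$$

All the matrices $\tilde Q-P$ lie in the images of $\binom nd^k\binom kt^T$ polynomial maps of degree 2 in $kd+Tt$ variables. Given $\eta$, Lemma 5 applies to $G^{\rm l}$ with $\sigma^2=2K_0\nu$. Hence
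$$\mathbb EF(G^{\rm l})\le C\beta^2\nu\big(kh_n(d)+Th_k(t)\big)+2T(\rho_1+\rho_2)\le C\beta^2T(\rho_1+\rho_2).$$
Together with Step 3, this proves the lemma. ∎

### D. Proof of Lemma 3

Put $W=Bw$. Then $W=(Bv_1+W')/2$, where $W'$ has the law of $W$ and is independent of $v_1$. Since $Bv_1$ is an integer vector, for $J\ge1$ we have, coordinatewise,
$$\lfloor2^JW\rfloor=2^{J-1}Bv_1+\lfloor2^{J-1}W'\rfloor.$$
Writing $H$ for entropy and $\mathrm{MI}$ for mutual information, we get
$$\mathrm{MI}(v_1;\lfloor2^JW\rfloor)=H(\lfloor2^JW\rfloor)-H(\lfloor2^{J-1}W\rfloor)\le m'\log2.$$
The inequality holds because $\lfloor2^JW\rfloor$ determines $\lfloor2^{J-1}W\rfloor$ and adds one binary digit per coordinate. As $J\to\infty$, these quantizations generate the $\sigma$-field of $W$. The left side therefore tends to $\mathrm{MI}(v_1;W)$. ∎

### E. Proof of Theorem 1

**Part (a).** If $r=1$, use $\mathrm{Err}\le2I^2$. Suppose $r<1$. For $\tilde X=IQ\in\mathcal X$, expanding (1) gives
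$$\widehat E(\tilde X)-\widehat E(X)=\frac{I^2}T\Big(\sum_i|q_i-p_i|_i^2-2\langle G,Q-P\rangle\Big).\tag{15}$$
Insert this in Lemma 1, multiply by 2, and subtract $\|Q-P\|_F^2$ from both sides. With $\beta=4C_1$ in Lemma 2, we obtain for all $\tilde X\in\mathcal X$
$$\mathrm{Err}(\tilde X)\le2C_1\big(\widehat E(\tilde X)-\widehat E(X)\big)+\frac{I^2}T(2Z_1+Z_2).\tag{16}$$
For $\tilde X=\hat X$ and $X\in\mathcal X$, the first term is non-positive. Taking expectations proves (a).

**Part (b).** It suffices to prove a lower bound for each term separately. We use the following form of Fano's inequality.

*(F) Let $\omega_1,\dots,\omega_B$ be independent and uniform on $L\ge2$ values. If their joint mutual information with the data is at most $(B/2)\log L$, then any estimates of them have average error probability at least $1/10$.*

Indeed, the individual informations sum to at most the joint one. Fano's inequality and concavity give $\frac12\log L\le H_2(\bar p)+\bar p\log(L-1)$, where $\bar p$ is the average error probability and $H_2$ is the binary entropy. This fails for $\bar p\le1/10$, because $H_2(1/10)<\frac12\log2\le\frac12\log L-\frac1{10}\log(L-1)$.

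Our priors draw $K$ independent signals and repeat each one $g$ times. The remaining $T-Kg$ signals are zero. Averaging the estimates within each group cannot increase the error, so we may assume one estimate per group.

*The terms $\rho_1$ and $\rho_2$.* Take $(N,K,g)=(k,T,1)$ for $\rho_1$, and $(N,K,g)=(n,k,\lfloor T/k\rfloor)$ for $\rho_2$. In both cases $Kg\ge T/2$. Let $d\le N/2$, with $d\le s$ in the first case. Choose $d$ disjoint blocks of $L=\lfloor N/d\rfloor$ coordinates among the first $N$. Let $w$ have one entry $1/d$ in each block, at independent uniform positions, and let it vanish elsewhere. Each group has its own $w$ and the signal
$$I\big((1-\alpha)\mathbf 1/n+\alpha w\big),\qquad \alpha^2=\min\Big\{\frac14,\ \frac{d^2\log L}{8gmI}\Big\}.$$
These matrices lie in $\mathcal X$. In the first case, use the fixed atoms $(1-\alpha)\mathbf 1/n+\alpha e_l$, $l\le k$. In the second, use one atom per group.

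The Kullback–Leibler divergence between Poisson laws with means $\lambda,\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. For two values $w,w'$, the difference $v=w-w'$ has sum zero and $\|v\|^2\le2/d$. Given that a sensing row $\phi$ has $a\ge1$ ones,
$$\mathbb E\big[\langle\phi,v\rangle^2\mid a\big]=\frac{a(n-a)}{n(n-1)}\|v\|^2\le\frac an\|v\|^2,$$
and both Poisson means are at least $Ia/(2n)$. A zero row contributes nothing. Each measurement thus contributes divergence at most $4I\alpha^2/d$.

The information about the $Kd$ positions is consequently at most $4KgmI\alpha^2/d\le(Kd/2)\log L$. Decode each block by the nearest candidate. A wrong decision forces a squared error of at least $I^2\alpha^2/(2d^2)$ on that block. By (F),
$$R^*\ge\frac{Kg}T\cdot\frac{I^2\alpha^2}{20d}\ge cI^2\min\Big\{\frac1d,\ \frac{h_N(d)}{gmI}\Big\}.$$
If $N\ge2$, replacing a value $d>N/2$ by $\lfloor N/2\rfloor$ loses only a constant factor. Maximizing over $d$ gives $R^*\ge cI^2\rho_2$, and also $R^*\ge cI^2\rho_1$ when $k\ge2$.

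For $k=1$, take $x_i=I(1-\alpha\omega_i)e_1$ with independent fair bits $\omega_i$ and $\alpha^2=\min\{1/4,1/(6mI)\}$. The information is at most $2TmI\alpha^2\le(T/2)\log2$. Then (F) gives $R^*\ge I^2\alpha^2/40\ge cI^2\rho_1$.

*The term $\rho_3$.* Take $N=n$, $K=k$, and integers $g\le T/k$ and $d\le N$ such that $L=\lfloor N/d\rfloor$ satisfies
$$d\log_2(L+1)\ge2gm.\tag{17}$$
Again form $d$ blocks of size $L$. A *digit* is a vector in $\{0,1\}^n$ that, independently in each block, selects one coordinate or none, uniformly among these $L+1$ options. It vanishes outside the blocks. For each group, draw independent digits $v_1,v_2,\dots$, put $w=\sum_j2^{-j}v_j$, and use the signal $Iw/d$. With one atom per group, the matrix lies in $\mathcal X$.

Condition on the sensing matrices. The counts of a group depend on $w$ only through $gm$ linear forms with integer coefficients. By Lemma 3, data processing and (17), fact (F) applies to the $Kd$ choices made by the first digits.

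Given an estimate $\hat w$, decode a block as its largest coordinate if that coordinate is at least $\frac12-2^{-8}$, and as "none" otherwise. A coordinate selected by $v_1$ has $w$-value at least $\frac12$. Any other coordinate has $w$-value at most $\frac12-2^{-7}$, unless it is selected by all of $v_2,\dots,v_7$. In a given block, this exception has probability at most $L(L+1)^{-6}\le1/32$.

Outside the exception, a wrong decision forces $|\hat w_j-w_j|\ge2^{-8}$ for some $j$ in the block. Since $1/10-1/32>1/20$, we obtain
$$R^*\ge cI^2\,\frac{Kg}{Td}.\tag{18}$$

If $\log_2(n+1)\ge2m$, choose $d=1$ and $g=\min\{\lfloor T/k\rfloor,\lfloor\log_2(n+1)/(2m)\rfloor\}$. Then (18) gives $R^*\ge cI^2\min\{1,\rho_3\}$.

Otherwise choose $g=1$ and the least $d$ satisfying (17). It exists because $n\ge2m$, and it is at least 2. Since $d-1$ violates (17), we have $d-1<2m$, and hence
$$(d-1)\log_2\max\{2,n/(2m)\}<2m.$$
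Thus $d\le Cm/\log(en/m)$, and (18) gives $R^*\ge cI^2\rho_3$.

*The term $2^{-m}$.* Let the $x_i$ be independent and uniform on $\{0,Ie_1\}$. With probability $2^{-m}$ the first column of $\Phi_i$ vanishes, and the data then carry no information about $x_i$. Hence $R^*\ge I^22^{-m}/4$.

**Part (c).** Since $k\le T$, we have $r\ge k/(mT)\ge e^{-m/C_0}/m$. For large enough $C_0$, the term $e^{-cm}$ in (a) is therefore at most $Cr$. Now combine (a) and (b). ∎

### F. Proofs of the Corollaries

**Corollary 1.** We always have $\rho(N,s,\nu)\le\nu h_N(s)$, with equality when $\nu h_N(s)\le1/s$. Apply this to $\rho_1$ and $\rho_2$ in Theorem 1(c). ∎

**Corollary 2.** The case $r=1$ is trivial. Otherwise, (16) bounds the error of every $\tilde X$ satisfying (2) by
$$2C_1\varepsilon I+2C_1|\widehat E(X)|+I^2(2Z_1+Z_2)/T.$$
Apply Markov's inequality to the sum of the last two terms, using (3) and Lemmas 1 and 2. ∎

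**Corollary 3.** The upper bound is trivial if $r=1$ or $t_0=0$, so assume neither holds. If $t_0<s$, apply Lemma 1 with sparsity $t_0$ to Maurey samples of the codes, and average. This gives the conclusion of Lemma 1 on all of $\mathcal P$, with $Z_1$ increased by $C_1T/t_0\le CT\rho_0$.

Lemma 2 needs no lower bound on $m$, and neither lemma requires $X\in\mathcal X$. Hence (16) holds with this larger $Z_1$. For any fixed $X^\circ\in\mathcal X$, we have $\widehat E(\hat X)\le\widehat E(X^\circ)$. By (15), $\mathbb E[\widehat E(X^\circ)-\widehat E(X)]=\mathrm{Err}(X^\circ)/2$. Taking expectations in (16) proves the upper bound.

Now let $t=t_0+1\le s$, so that $h_k(t)>m/C_0$ and $\rho_0=1/t$. Since $t\le Cm$, the term $e^{-cm}$ is at most $C\rho_0$.

If $I\le t$, then $\rho_1\ge\min\{h_k(t)/(mI),1/t\}\ge\rho_0/C_0$, and Theorem 1(b) gives the lower bound.

If $s=k\ge2m$, repeat the construction for (18) with $(N,K,g)=(k,T,1)$ and the fixed atoms $e_1,\dots,e_k$. As before, the least $d$ satisfying (17) is at most $\max\{1,Cm/\log(ek/m)\}$. By (6), $t\ge cm/\log(ek/m)$, so $d\le Ct$. Then (18) gives $R^*\ge cI^2\rho_0$, which together with Theorem 1(b) completes the proof. ∎
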